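# Identifying and Learning Thin Riffle Independent Models from Coarse Partial Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

People seldom rank a long list of items in full, but they will sort it into a few levels. Huang, Kapoor and Guestrin showed that hierarchical riffle independent models can be conditioned efficiently on such partial rankings. We ask how many levels are needed to *learn* such a model, and what each extra level is worth.

We study $t$-thin models, in which every leaf and one side of every split has at most $t$ items. Ballots have at most $r+1$ levels, whose sizes the learner chooses. For $n\ge\max(2t,3)$ items, ballots identify all such models on a known hierarchy exactly when $r\ge t$. With the hierarchy unknown, they identify all strictly positive models exactly when $r\ge\max(t,2)$.

For fixed $t$ and a known worst-case hierarchy, learning to small total variation error $\varepsilon$ takes $\Theta(n^{4t+2-r}/\varepsilon^2)$ ballots if $t\le r<2t$, and $\Theta(n^{2t+1}/(r^t\varepsilon^2))$ ballots if $2t\le r<n$. In the second regime, for fixed $\varepsilon$, not knowing the hierarchy costs only a polylogarithmic factor in ballots.

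## 1 Introduction

Ranked data arise in elections, surveys and recommendation, and they usually arrive incomplete. A voter approves some candidates, or a viewer gives each movie between one and five stars. Each report is a *partial ranking*: an ordered list of levels, with the order inside each level hidden. A model for these data faces two problems: (1) *inference*, predicting the hidden order from the model, and (2) *learning*, recovering the model from the reports.

Huang, Kapoor and Guestrin [1, 2] solved the first problem for hierarchical riffle independent models, and built an EM method for the second. But *do partial rankings with a few levels contain enough information to recover the model at all?* Without structural assumptions they do not. The uniform distributions on even and on odd permutations produce identically distributed ballots unless the ballot is a full ranking.

In this paper we show that, under riffled independence, the number of levels needed is governed by the thinness $t$ of the hierarchy and does not grow with the number of items. For ballots with at most $r+1$ levels, of sizes chosen by the learner, our contributions are as follows:

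- With a known hierarchy, the threshold for identification is $r=t$.
- With an unknown hierarchy, the threshold for strictly positive models is $r=\max(t,2)$. Five-star ratings therefore distinguish any two positive 4-thin models, on any number of items. We also show that positivity cannot be dropped.
- For fixed $t$ and a known worst-case hierarchy, we find the sample complexity at every $r$ up to constant factors. The lower bound allows level sizes to be chosen adaptively.
- For $r\ge2t$ and fixed accuracy, we attain the same rate up to logarithms without knowing the hierarchy and without positivity. This last estimator is not computationally efficient.

## 2 Thin riffle independent models

A ranking $\sigma$ of an item set $\Omega$ is a bijection from $\Omega$ to $\{1,\dots,n\}$. We write $T_k$ for its set of top $k$ items and $\phi_A(\sigma)$ for the relative ranking of $A\subseteq\Omega$. A *split* $(A,B)$ is a partition of $\Omega$ into two nonempty *sides*. The *interleaving* $\tau_{AB}(\sigma)$ records which ranks belong to each side. A distribution is *positive* if every ranking has nonzero probability.

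**Definition 1** (Riffled independence [3]). A distribution $h$ *factors over* $(A,B)$ if
$$h(\sigma)=m(\tau_{AB}(\sigma))\,f(\phi_A(\sigma))\,g(\phi_B(\sigma))$$
for distributions $m,f,g$.

A *hierarchy* $H$ is a binary tree whose nodes $v$ carry item sets $\Omega_v$. The root carries $\Omega$, and the children of $v$ split $\Omega_v$. The *coordinate* $\xi_v(\sigma)$ is the interleaving of the two children within $\phi_{\Omega_v}(\sigma)$ if $v$ is internal, and is $\phi_{\Omega_v}(\sigma)$ if $v$ is a leaf. Rankings correspond bijectively to tuples of coordinates. A distribution *factors over $H$* if its coordinates are independent, and we then write $m_v$ for the law of $\xi_v$.

**Definition 2** (Thinness). The *probe* of an internal node is the item set of its smaller child, with ties broken arbitrarily. The probe of a leaf is its own item set. A hierarchy is *$t$-thin* if every probe has at most $t$ items. A distribution is $t$-thin if it factors over some $t$-thin hierarchy.

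At an internal node we encode $\xi_v$ by the positions $u_1<\dots<u_s$ of its $s$ probe items within $\phi_{\Omega_v}(\sigma)$. A $t$-thin hierarchy has fewer than $2n$ coordinates, each taking at most $n^t$ values.

**Example 3.** *The $t$-chain splits off $t$ items at a time until at most $t$ remain, and is $t$-thin. The 1-thin distributions are the repeated insertion models [4], which include the Mallows and generalized Mallows models.*

**Definition 4** (Ballots). For a set of *bars* $D\subseteq\{1,\dots,n-1\}$, the *ballot* of $\sigma$ is $(T_k)_{k\in D}$. We write $h\equiv_r h'$ if $h$ and $h'$ give the same ballot distribution for every $D$ with $|D|\le r$.

An approval ballot has one bar, and a five-star rating has at most four. Bars at $0$ and $n$ reveal nothing and are ignored. As in [1], the bars do not depend on the voter's ranking.

**Ratings and counts.** A *rating* is a map $c:\Omega\to\{0,\dots,r\}$. Its nonempty levels form a ballot. Let $h[c]$ be the probability that $a$ precedes $b$ whenever $c(a)<c(b)$. Then $h\equiv_rh'$ means that $h[c]=h'[c]$ for all $c$.

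Given a partition of $\Omega$, the *counts* of a ballot record how many items of each part lie in each level. The *count laws* of $h$ are the distributions of the counts for all $|D|\le r$. If $h$ factors over $(A,B)$, the decomposition of partial rankings [1, Proposition 16] gives
$$h[c]=m[c]\;f[c|_A]\;g[c|_B],\tag{2.1}$$
where $m[c]$ is the probability of the counts of $c$ for the partition $(A,B)$.

## 3 Identification with a known hierarchy

We begin with what a ballot shows about a single node $v$. The bars $D$ induce bars $D_v=\{|T_k\cap\Omega_v|:k\in D\}$ in the relative ranking of $\Omega_v$. These cut its positions into blocks. The *view* at an internal node records which block contains each $u_i$.

**Lemma 5.** *The ranks occupied by $\Omega_v$, and hence $D_v$, depend only on the coordinates of proper ancestors of $v$. For internal $v$, the ballot is determined by $D$, the view at $v$, and the coordinates other than $\xi_v$.*

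*Proof.* The first claim follows by descending from the root. For the second, the number $|T_k\cap\Omega_w|$ and the coordinate $\xi_w$ determine the corresponding numbers at the children of $w$. At $w=v$ the view suffices for this step. At a leaf, the number and the coordinate determine $T_k\cap\Omega_w$. ∎

**Lemma 6.** *If $\min(|A|,|B|)\le r$, the count laws for $(A,B)$ determine the law of $\tau_{AB}$.*

*Proof.* Let $u_1<\dots<u_s$ be the positions of the smaller side. We have $u_i\le j_i$ exactly when that side has at least $i$ items in $T_{j_i}$. The bars $\{j_1,\dots,j_s\}$ therefore give the joint distribution function at $(j_1,\dots,j_s)$. ∎

**Theorem 7.** *If $r\ge t$, and $h\equiv_rh'$ factor over the same $t$-thin hierarchy, then $h=h'$. If $r<t$ and $n\ge2t$, this fails even for positive distributions on the $t$-chain.*

*Proof.* Fix a node $v$ with probe size $s$, and positions $j_1,\dots,j_s$. In some ranking of positive probability, let $k_i$ be the rank of the $j_i$-th item of $\Omega_v$. With bars $\{k_1,\dots,k_s\}$, the event "$|T_{k_i}\cap\Omega_v|=j_i$ for all $i$" is observable and has positive probability. It is independent of $\xi_v$ by Lemma 5. On this event the ballot shows whether $u_i\le j_i$ for all $i$. At a leaf, taking $j_i=i$, it shows $\xi_v$. Hence $m_v$ is determined.

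For the converse, let $\chi(u)=(-1)^{u_1+\dots+u_t}$. Start from the uniform distribution and multiply the root interleaving probabilities by $1+\chi/2$ on the cube $\prod_i\{2i-1,2i\}$. A set of fewer than $t$ bars omits $2i-1$ for some $i\le t$. Toggling $u_i$ within the cube then preserves the view and negates $\chi$, so the ballot distribution is unchanged. ∎

## 4 Identification with an unknown hierarchy

Theorem 7 leaves open the possibility that a model on one hierarchy imitates a different model on another. This can happen.

**Example 8.** *Consider three items $x,y,z$. Under $h$, order $y,z$ by a fair coin and insert $x$ at ranks $1,2,3$ with probabilities $\frac12,\frac3{10},\frac15$. Under $h'$, put $x$ before $y$ with probability $\frac23$ and insert $z$ with probabilities $\frac14,\frac7{20},\frac25$.*

*In both models the first item has law $(\frac12,\frac14,\frac14)$ and the last has law $(\frac15,\frac25,\frac25)$, so $h\equiv_1h'$. Yet $h(x|y|z)=\frac14$ and $h'(x|y|z)=\frac4{15}$. By (2.1), inserting further items uniformly extends the example to every $n\ge3$.*

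We will show that a second bar rules this out. Through Proposition 13, we assume that $r\ge2$ and that $h$ is positive.

**Apparent splits.** A *rearrangement of $c$ within $A$* is a rating obtained by permuting the values of $c$ on $A$.

**Definition 9.** A set $A$ is *autonomous* for $h$ if, for every rearrangement $c'$ of a rating $c$ within $A$, the ratio $h[c']/h[c]$ depends only on $c|_A$ and $c'|_A$. A split is *apparent* if both its sides are autonomous.

By (2.1), every split over which $h$ factors is apparent. Being apparent depends only on the ballot distributions.

For autonomous $A$, put $\psi_A(c|_A)=\sum_{c'}h[c']/h[c]$, summing over the distinct rearrangements within $A$.

**Lemma 10.**

*(a) An intersection of two autonomous sets is autonomous.*

*(b) The value $\psi_A(c|_A)$ depends only on the partial ranking of $A$ defined by $c|_A$.*

*(c) For a partition of $\Omega$ into autonomous parts $C$, the probability of the counts of $c$ is*
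$$K(c)=h[c]\prod_C\psi_C(c|_C).\tag{4.1}$$

*Proof.* (a) An item outside the intersection lies outside one of the two sets, so changing its level does not affect the ratio.

(b) Put all items outside $A$ in the first level used by $A$. No probability in the sum then changes when the levels are renumbered in an order-preserving way.

(c) The number $K(c)$ is the sum of $h[c']$ over simultaneous rearrangements within all parts. Rearranging one part at a time factors this sum. ∎

**Two splits.** There is a familiar way for a distribution to factor over more than one split.

**Definition 11** ($q$-shuffle). Let $C_1,\dots,C_d$ partition $\Omega$. Let $\mathrm{inv}(\sigma)$ count the pairs in which an item of $C_j$ precedes an item of $C_i$ with $i<j$. For $q>0$, the *$q$-shuffle* of distributions $f_1,\dots,f_d$ is the distribution proportional to $q^{\mathrm{inv}(\sigma)}\prod_if_i(\phi_{C_i}(\sigma))$.

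Inversions between two sides and within them add up. A $q$-shuffle therefore factors over $(C_1\cup\dots\cup C_i,\ C_{i+1}\cup\dots\cup C_d)$, and is a $q$-shuffle of the $q$-shuffles of the two groups. When $q=1$, the same holds for every grouping of the parts.

The key step is a converse that uses only ballots. Two different splits cut $\Omega$ into four *cells*, at most one of which is empty. We name the cells so that the splits are
$$(X\cup Y,\ W\cup Z)\qquad\text{and}\qquad(W\cup X,\ Y\cup Z),$$
with $X,Y,Z$ nonempty. Let $h_q$ be the $q$-shuffle of uniform rankings of $X,Y,Z,W$.

**Proposition 12** (Two apparent splits). *If both splits are apparent for $h$, then $h$ has the same count laws for the cells as $h_q$, for some $q>0$. If $W\ne\emptyset$, then $q=1$.*

The proof is in Appendix A. It first extends the ballots with two adjacent bars to a Markov chain, whose structure can be read from adjacent swaps. It then reaches all other ballots by induction on the position of the last bar. Thinness is not needed for this.

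**General hierarchies.** Thinness now lets us pass from count laws to the distribution itself.

**Proposition 13.** *Let $r\ge\max(t,2)$, and let $(A,B)$ be apparent for a positive $t$-thin distribution $h$. Then $h$ factors over $(A,B)$ with $t$-thin factors $f,g$. Moreover, either $\min(|A|,|B|)\le t$, or $h$ is a $q$-shuffle of $f$ and $g$ for some $q$.*

*Proof.* We use induction on $n$. If $n\le t$, full rankings are ballots, and Lemma 10(b,c) gives the factorization. The other claims are then immediate.

Otherwise, let $(E,F)$ be the root split of a $t$-thin hierarchy for $h$. If it coincides with $(A,B)$, we are done. If not, apply Proposition 12 to these two splits. By Lemma 6, the interleaving $m$ of $(E,F)$ is the same as under $h_q$.

Suppose that $E$ consists of two nonempty cells $C,C'$, listed in the order used for $h_q$. Let $f_E$ be its factor. Placing all of $F$ in one level, (2.1) gives $h[c]=m[c]f_E[c|_E]$. Cells are autonomous by Lemma 10(a), so $(C,C')$ is apparent for $f_E$. Comparing with the same identity for $h_q$ shows that $f_E$ has the count laws of a $q$-shuffle of $C,C'$.

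By induction, $f_E$ factors over $(C,C')$ with $t$-thin factors, and one of two cases holds.

- If $\min(|C|,|C'|)\le t$, Lemma 6 shows that $f_E$ is a $q$-shuffle.
- Otherwise $f_E$ is a $q'$-shuffle. The events "$C$ comes entirely after $C'$" and "$C$ comes entirely before $C'$" each need one bar, and their probabilities have ratio $(q')^{|C||C'|}$. Hence $q'=q$.

The same reasoning applies to $F$. Thus $h$ is a $q$-shuffle of $t$-thin distributions on the cells. Regrouping the cells makes it a $q^{\pm1}$-shuffle of distributions on $A$ and $B$. Each of these is either a cell distribution or a shuffle of two cell distributions. In the latter case one cell lies in the smaller of $E,F$, so it has at most $t$ items. Both factors are therefore $t$-thin. ∎

**Theorem 14.** *If $r\ge\max(t,2)$, any two positive $t$-thin distributions with $h\equiv_rh'$ are equal. For $n\ge\max(2t,3)$, no smaller $r$ suffices.*

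*Proof.* We use induction on $n$, the case $n\le t$ being trivial. The root split of a $t$-thin hierarchy for $h'$ is apparent for $h$. By Proposition 13, $h$ factors over it with $t$-thin factors. The interleavings agree by Lemma 6. Placing either side in a single level in (2.1) gives $f\equiv_rf'$ and $g\equiv_rg'$, so the factors agree by induction. Sharpness follows from Theorem 7 and Example 8. ∎

**Example 15** (Positivity cannot be dropped). *Let $x_1,y_1,z_1$ always precede $x_2,y_2,z_2$. Give the positions of $x_1,x_2$ within their triples the joint law*
$$\frac1{30}\begin{pmatrix}5&3&2\\3&4&3\\2&3&5\end{pmatrix}.$$
*Independently, order $y_1,z_1$ and $y_2,z_2$ by fair coins that agree with probability $\frac23$. This distribution is 2-thin, and each triple is uniformly ordered.*

*A bar inside each triple reveals one end item of each. For matching ends, each pair of equal letters has probability $\frac16$ and each other pair $\frac1{12}$. For opposite ends the values are $\frac1{15}$ and $\frac2{15}$. Exchanging the letters $x$ and $y$ therefore preserves all two-bar ballot distributions. However, it changes the probability that both triples read $x|y|z$ from $\frac1{18}$ to $\frac2{45}$.*

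## 5 The value of a level

We now count ballots. Voters are independent draws from $h$, and the learner chooses at most $r$ bars for each, where $r\le n-1$. It *learns* a class if, for every $h$ in the class, its output is within total variation distance $\varepsilon$ of $h$ with probability at least $2/3$. From here on, asymptotic notation hides factors depending only on $t$. Put
$$N^*=\begin{cases}n^{4t+2-r}/\varepsilon^2,&t\le r<2t,\\[2pt] n^{2t+1}/(r^t\varepsilon^2),&2t\le r\le n-1.\end{cases}$$

The two regimes have a simple origin. One bar shows whether an item lies above a given rank, while two adjacent bars show whether it lies exactly there. With $2t$ bars a whole coordinate can be observed. With fewer, we estimate distribution functions and take differences.

> **Algorithm 1** (for $r\ge2t$). Let $\ell=\lfloor r/t\rfloor-1$, and list each probe in a fixed order.
>
> 1. For each voter, choose $t$ independent uniformly random cyclic intervals of $\ell$ ranks, called *windows*. Put bars on both sides of every rank in a window.
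> 2. The ballot *hits* a node with probe $a_1,\dots,a_s$ if $a_i$ lies in window $i$ for every $i\le s$. Record $\xi_v$ at each node hit.
> 3. If $\xi_v$ has $d$ possible values and was recorded $M$ times, set $\hat m_v(\xi)=(\text{count of }\xi+1)/(M+d)$. Output $\hat h_H=\prod_v\hat m_v$.

**Theorem 16.** *Let $r\ge t$. For every known $t$-thin hierarchy $H$, the distributions that factor over $H$ can be learned from $O(N^*)$ ballots, with bars chosen nonadaptively.*

*Proof.* We repeatedly use the bound $\mathbb E[1/(M+1)]\le1/((N+1)p)$ for $M\sim\mathrm{Bin}(N,p)$.

**The case $r\ge2t$.** Run Algorithm 1 on $N$ voters. It uses at most $t(\ell+1)\le r$ bars. A ballot shows exactly which items precede each item in a window, so a hit does reveal $\xi_v$. Whatever the ranking, a hit has probability
$$p_v=(\ell/n)^s\ \ge\ p:=(\ell/n)^t.$$
The recorded values are therefore independent samples from $m_v$. Jensen's inequality and the binomial bound give
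$$\mathbb E[\mathrm{KL}(m_v\|\hat m_v)\mid M]\le\log\mathbb E\Big[\sum_\xi\frac{m_v(\xi)^2}{\hat m_v(\xi)}\Bigm|M\Big]\le\log\frac{M+d}{M+1}\le\frac d{M+1}.$$
Averaging over $M$ and summing over nodes,
$$\mathbb E\,\mathrm{KL}(h\|\hat h_H)\le\frac{2n^{t+1}}{Np}.\tag{5.1}$$
Since $\ell\ge r/(3t)$, the inequalities of Markov and Pinsker finish this case.

**The case $t\le r<2t$.** Put $e=r-t$. Choose $k_1,\dots,k_t$ independently and uniformly from $\{1,\dots,n\}$. Place bars at every $k_i$, and at $k_i-1$ for $i\le e$.

Fix a node with probe size $s$, and let $e'=\min(e,s)$. For $j\in\{1,\dots,|\Omega_v|\}^s$, say that the ballot *hits $j$* if

- $|T_{k_i}\cap\Omega_v|=j_i$ for all $i\le s$, and
- rank $k_i$ holds an item of $\Omega_v$ for all $i\le e'$.

This event is observable and independent of $\xi_v$. It has probability at least $n^{-t}$, since it occurs when each $k_i$ is the rank of the $j_i$-th item of $\Omega_v$.

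At an internal node, a hit gives a Bernoulli sample with mean
$$\Phi(j)=\Pr(u_i=j_i\text{ for }i\le e',\ \ u_i\le j_i\text{ for }i>e').$$
Estimate $\Phi(j)$ by the mean of its $M$ samples, or by zero if $M=0$. Given $M$, the mean squared error is at most $2\Phi(j)/(M+1)$. It is thus at most $2\Phi(j)n^t/N$ overall.

Summing $\Phi$ over its first $e'$ arguments gives at most one. By Cauchy–Schwarz,
$$\sum_j\sqrt{\Phi(j)}\le n^{s-e'/2}\le n^{t-e/2}.$$
The law $m_v$ is the mixed finite difference of $\Phi$ in its last $s-e'$ arguments. Differencing the estimates gives expected $\ell_1$ error at most
$$2^t\,n^{t-e/2}\sqrt{2n^t/N}=O\big(n^{(4t-r)/2}/\sqrt N\big).$$
Replacing the result by a nearest probability vector at most doubles the error.

At a leaf, a hit of $(1,\dots,s)$ reveals $\xi_v$, which has at most $t!$ values. The expected error there is $O(\sqrt{n^t/N})$. Total variation is subadditive over the fewer than $2n$ independent coordinates, so $O(n^{4t+2-r}/\varepsilon^2)$ ballots suffice. ∎

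No other choice of bars improves these rates.

**Theorem 17** (Converse of Theorem 16). *Let $n\ge12t$, $\varepsilon\le10^{-3}$ and $r\ge t$. Learning the distributions that factor over the $t$-chain requires $\Omega(N^*)$ ballots, even if each voter's bars are chosen after seeing all earlier ballots.*

The proof is in Appendix B. The table shows the resulting orders of $\varepsilon^2N^*$.

| | 2 levels | 3 levels | 4 levels | 5 levels | full rankings |
|---|---|---|---|---|---|
| $t=1$ | $n^5$ | $n^3$ | $n^3$ | $n^3$ | $n^2$ |
| $t=2$ | impossible | $n^8$ | $n^7$ | $n^5$ | $n^3$ |

Once learning is possible, each further bar saves a factor of $n$ until the $2t$-th, which saves $n^2$. From then on, a ballot is worth a fraction $\Theta((r/n)^t)$ of a full ranking in the minimax sense.

## 6 Model estimation with an unknown hierarchy

The bars in Algorithm 1 do not depend on the hierarchy, so one set of ballots can be used to fit and compare all hierarchies.

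For $t=1$ we use two published facts about squared Hellinger distance $\mathrm{He}^2$.

- **Selection [6].** Given $N$ samples from $P$ and a finite family $\mathcal G$, one can select $Q\in\mathcal G$ with $\mathbb E\,\mathrm{He}^2(P,Q)=O\big(\min_{G\in\mathcal G}\mathrm{He}^2(P,G)+\log(2|\mathcal G|)/N\big)$.
- **Subadditivity [7].** Divide the time axis into consecutive intervals that share their endpoints. The distance $\mathrm{He}^2$ between two Markov chains is at most the sum of the distances between their marginals on these intervals.

**Theorem 18.** *For $r\ge2t$ and $\varepsilon\le1/2$, the class of all $t$-thin distributions can be learned from $O(N^*\varepsilon^{-2}\log^3(n/\varepsilon))$ ballots. For $t=1$, $O(N^*\log(n/\varepsilon))$ ballots suffice.*

*Proof.* Suppose first that $t\ge2$. Use $N$ ballots to compute $\hat h_H$ for each of the $e^{O(n\log n)}$ $t$-thin hierarchies. If $N\ge12n^{t+1}/(p\varepsilon^2)$, then (5.1) shows that, with probability at least $5/6$, some $H$ has $\mathrm{KL}(h\|\hat h_H)\le\varepsilon^2$.

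On each of $N$ fresh ballots, compute
$$U_H=\sum_{v\text{ hit}}\frac1{p_v}\log\frac1{\hat m_v(\xi_v)}.$$
Its mean is the entropy of $h$ plus $\mathrm{KL}(h\|\hat h_H)$. Each logarithm lies between $0$ and $\Lambda=\log(N+n^t)$, so $\mathbb EU_H\le2n\Lambda$.

An item belongs to the probes of at most $t+1$ nodes: its leaf, and internal nodes whose probes are strictly nested. Every hit requires a probe item in the first window. Hence $0\le U_H\le(t+1)\ell\Lambda/p$, and $\mathrm{Var}\,U_H=O(n\ell\Lambda^2/p)$.

By Bernstein's inequality and a union bound, all sample means are within $\varepsilon^2/2$ of their expectations with probability at least $5/6$, once $N$ exceeds a suitable multiple of
$$n^2\ell\Lambda^2\log n/(p\varepsilon^4).$$
Since $n^2\ell\le n^{t+1}$, the stated number of ballots suffices. The hierarchy with the smallest sample mean then has KL error at most $2\varepsilon^2$, and so total variation error at most $\varepsilon$.

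Now let $t=1$. The coordinate whose probe has rank $k$ is a function of $(T_{k-1},T_k)$. Thus $T_0,\dots,T_n$ is a Markov chain under every 1-thin distribution. Divide $\{0,\dots,n\}$ into $w=O(n/r)$ intervals of at most $r$ points, sharing endpoints. Use a uniformly random interval as the set of bars. By subadditivity, $\mathrm{He}^2$ between two 1-thin models is at most $w$ times $\mathrm{He}^2$ between their joint laws of interval and ballot.

Round the $O(n^2)$ parameters of each hierarchy. This gives a family of 1-thin models, with logarithmic size $O(n^2\log(n/\varepsilon))$, that approximates every 1-thin model in $\mathrm{He}^2$ to within a small constant times $\varepsilon^2/n$. Apply selection to their ballot laws. Then $O(wn^2\log(n/\varepsilon)/\varepsilon^2)$ ballots suffice. ∎

**Related work.** Riffled independence and thin chains are due to Huang and Guestrin [3], who learn them from full rankings. Marden's orthogonal contrast models [8] are a precursor, and Pérez [9] places riffle models in a wider family of graphical models. The closest work to ours is [1, 2], which supplies identity (2.1) and evaluates EM on partial rankings empirically.

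The sharp learning rates we know of concern more restrictive families or richer data. Busa-Fekete et al. [10] treat generalized Mallows models, which have one parameter per node, using full rankings. Hajek et al. [11] treat Plackett–Luce models using rankings of subsets. Zhao and Xia [12] study the identification of Plackett–Luce mixtures from partial orders.

Doignon et al. [4] used repeated insertion to realize a latent scale model of approval voting, and Example 8 is a construction of that kind. Meek and Meilă [5] assume a $q$-shuffle at every node, and characterize when the tree is identifiable from the full distribution. The regrouping of $q$-shuffles appears there. Proposition 12 instead derives the $q$-shuffle from independence, using only coarse ballots. Appendix B uses Assouad's method, with adaptivity handled as in [13].

## 7 Conclusion

A bounded number of levels suffices to learn a model of bounded thinness, however many items there are. We found the exact number for known hierarchies and for positive models with unknown hierarchies. For known hierarchies we also found the worst-case cost in ballots.

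Our results leave a gap when the hierarchy is unknown and zero probabilities are allowed. The identification threshold then lies between $t$ and $2t$ bars. It equals two for $t=1$ and exceeds two for $t=2$, but we have not determined it in general. We also give no rate for unknown hierarchies when $r<2t$, and no polynomial-time version of Theorem 18.

## Appendix A: Proof of Proposition 12

Write $(A,B)=(X\cup Y,\,W\cup Z)$ and $(A',B')=(W\cup X,\,Y\cup Z)$. We abbreviate $S\cup\{a\}$ as $S+a$.

**Step 1: A Markov extension.** Let $P(S)$ be the probability under $h$ that $S$ is the top set of its size. Let $P(S,a)$ be the probability that, in addition, $a$ comes next. Both have the form $h[c]$, since $r\ge2$.

Let $h^*$ build a ranking from the top, appending $a$ to $S$ with probability $P(S,a)/P(S)$. By induction on $k$, the pair $(T_k,T_{k+1})$ has the same law under $h^*$ as under $h$.

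Suppose that $a,b$ directly follow the top set $S$. Swapping them multiplies $h^*$ by
$$\rho(S;a,b)=\frac{P(S,b)}{P(S,a)}\cdot\frac{P(S+b,a)}{P(S+a,b)}\cdot\frac{P(S+a)}{P(S+b)}.$$
For either apparent split, $\rho$ has two properties.

1. *If $a,b$ lie in the same side $E$, then $\rho$ depends only on $a$, $b$ and $S\cap E$.* Each fraction compares two ratings that differ by exchanging the levels of $a$ and $b$, so autonomy applies.
2. *If $a$ lies in the first side and $b$ in the second, then $\rho$ depends only on how many items of $S$ lie in each side.* Apply (4.1) to the split. On the side containing $a$, the terms $P(S,b)$, $P(S+b,a)$, $P(S+a)$ restrict to the same partial rankings as $P(S+b)$, $P(S,a)$, $P(S+a,b)$, respectively. Their $\psi$ factors cancel by Lemma 10(b). The other side is symmetric, and only count probabilities remain.

**Step 2: The swap ratios are constant.** Denote the functions in property 2 by $\alpha(|S\cap A|,|S\cap B|)$ and $\beta(|S\cap A'|,|S\cap B'|)$.

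Take $a\in Y$ and $b\in Z$. By property 1, adding an item of $X$ to $S$ leaves $\rho$ unchanged. Here $S$ can be any set avoiding these three items, so $\alpha$ does not depend on its first argument. Similarly, taking $a\in X$, $b\in Y$ and adding an item of $Z$ shows that $\beta$ does not depend on its second argument.

If $W=\emptyset$, take $a\in X$ and $b\in Z$. Then $\rho$ is both a function of $|S\cap Z|$ and a function of $|S\cap X|$. Hence $\alpha$ and $\beta$ equal one constant $q$.

If $W\ne\emptyset$, repeat the two addition arguments with an item of $W$. This shows that $\alpha$ and $\beta$ are constant. A pair from $X\times Z$ gives $\alpha=\beta$, and a pair from $Y\times W$ gives $\alpha=1/\beta$. Both therefore equal $q=1$.

In either case, swapping adjacent items of different cells changes $h^*$ by the same factor as it changes $q^{\mathrm{inv}}$. Such swaps connect all rankings with given relative rankings of the cells. Thus the sequence of cell labels has the same law under $h^*$ and $h_q$. This proves the proposition for every $D\subseteq\{k,k+1\}$.

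**Step 3: Arbitrary bars.** Let $\kappa(c)$ be the probability of the cell counts of $c$ under $h$, divided by the same probability under $h_q$. The four sides, and hence the cells, are autonomous for both distributions. By (4.1), if $c'$ rearranges $c$ within a side, then $\kappa(c')/\kappa(c)$ depends only on the restrictions to that side.

We prove $\kappa=1$ by induction on $k=\max D$. Step 2 covers $k\le2$, so let $k\ge3$. Fix $D$, regard $\kappa$ as a function of the ranking, and call the first $k$ ranks the *head*.

Suppose that a side meets the head. Then permuting the items of the complementary side leaves $\kappa$ unchanged. Indeed, the ratio of the two values is unaffected by moving the first side entirely to the last level. After this move both ratings have their last bar before $k$, so both values are one.

Call $X,Z$ *opposite*, and likewise $Y,W$. Call a nonempty cell *outer* if its opposite is nonempty. Only $Y$ can be nonempty without being outer. The two sides not containing an outer cell $C$ overlap and cover $\Omega\setminus C$. Consequently:

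$(*)$ *If an outer cell $C$ meets the head, then $\kappa$ is invariant under all permutations of the items outside $C$.*

Call a ranking *mixed* if its head meets at least two cells. We claim that $\kappa$ is constant on mixed rankings.

Such a head contains an item of an outer cell and an item outside that cell. By $(*)$, we can bring an item of $X$ into the head while keeping it mixed. We can then bring in an item of $Z$. Say these items have ranks $i,j\le k$.

Among the remaining items, $(*)$ allows every transposition except those between $X$ and $Z$. Since $Y$ is nonempty, the allowed transpositions generate all permutations of the remaining items. So $\kappa$ takes a value $\kappa_{ij}$ depending only on $i,j$.

For any third rank $l\le k$, place an item of $Y$ there and swap it with the item at rank $i$ or $j$. This gives $\kappa_{ij}=\kappa_{lj}=\kappa_{il}$. Because $k\ge3$, these moves connect all ordered pairs of distinct ranks in the head. The claim follows.

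If the head lies inside a single cell $C$, the counts describe exactly the event $T_k\subseteq C$. Step 2 gives $\kappa=1$ there. The count probabilities sum to one under both distributions, so the constant on mixed rankings is also one. ∎

## Appendix B: Proof of Theorem 17

**The hard family.** Put $L=\lfloor n/(12t)\rfloor$ and $\nu=\lfloor n/(2t)\rfloor$. We vary the top $\nu$ internal nodes of the chain, each of which has more than $n/2$ items. All other coordinates are uniform.

Divide $\{1,\dots,6Lt\}$ into consecutive intervals $J_1,\dots,J_t$ of length $6L$. Let $I_i$ be the middle third of $J_i$, and divide it into $L$ adjacent pairs. Put $J=\prod_iJ_i$ and $I=\prod_iI_i$. Products of pairs partition $I$ into $L^t$ *cubes*.

For signs $\theta_{v,Q}\in\{\pm1\}$, define $h_\theta$ by
$$m_v(u)=\frac{\eta\,\big(1+\lambda\theta_{v,Q}\chi(u)\big)}{(2L)^t}\qquad\text{for $u$ in the cube $Q$},$$
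where $\chi(u)=(-1)^{u_1+\dots+u_t}$. Spread the remaining mass $1-\eta$ uniformly on $J\setminus I$. With $\gamma=400\varepsilon\le0.4$, choose
$$(\eta,\lambda,\omega)=\begin{cases}(2\gamma/\nu,\ 1/2,\ 1),&r<2t,\\ (1,\ \gamma/\sqrt\nu,\ 1/\sqrt\nu),&r\ge2t.\end{cases}$$
In both cases $\lambda\le\frac12$, $\omega\le1$, $\nu\eta\omega^2\le1$ and $\nu\eta\lambda\omega=\gamma$.

**Separation.** Suppose that $\theta,\theta'$ differ in a fraction $\delta_v$ of the signs at $v$, and in a fraction $\delta$ overall. Let $R_v=\theta_{v,Q}\chi(\xi_v)$ if $\xi_v$ lies in a cube $Q$ where they differ, and let $R_v=0$ otherwise. Put $R=\sum_vR_v$. The law of $R$ under $\theta'$ is that of $-R$ under $\theta$, so
$$\mathrm{TV}(h_\theta,h_{\theta'})\ge\mathbb E_\theta\sin(\omega R)=\operatorname{Im}\prod_v(a_v+\mathrm ib_v),$$
where $a_v=1-\eta\delta_v(1-\cos\omega)$ and $b_v=\eta\delta_v\lambda\sin\omega$.

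We have $1-1/(2\nu)\le a_v\le1$, so the product has modulus at least $1/2$. The sum $b=\sum_vb_v$ lies in $[\delta\gamma/2,\gamma]$. The argument of the product is $\sum_v\arctan(b_v/a_v)$, which lies in $[b/2,2b]\subseteq[0,1]$. Hence
$$\mathrm{TV}(h_\theta,h_{\theta'})\ge b/8\ge25\,\delta\varepsilon.$$

**Reduction to one ballot.** Given a learner, round its output to a nearest $h_{\hat\theta}$. On success, this is within $2\varepsilon$ of $h_\theta$, so at most a fraction $0.08$ of the signs are wrong. The expected fraction of wrong signs is therefore below $0.4$.

Let $\mathbb P_\theta$ be the law of the whole transcript. Choose $\theta$ uniformly, and obtain $\theta'$ by flipping a uniformly chosen sign. The two-point testing bound says that the expected fraction of wrong signs is at least $\frac12\big(1-\mathbb E\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\big)$. By the inequalities of Pinsker and Jensen,
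$$\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\ge0.08.$$

Let $\Delta$ be the maximum, over $\theta$ and $|D|\le r$, of the divergence of one ballot averaged over the flipped sign. In the chain rule for KL divergence, the chosen bars are distributed according to $\mathbb P_\theta$, whichever sign is flipped. Thus $N$ adaptively chosen ballots must satisfy $N\Delta\ge0.08$.

**The information in one ballot.** Fix $v$ and reveal all other coordinates, which can only increase the divergence. By Lemma 5, this fixes $D_v$ and leaves only the view. An outcome of the view is a box $B_1\times\dots\times B_t$, where $B_i$ is the block containing $u_i$.

Flipping the sign of a cube changes no box probability unless $D_v$ cuts all $t$ pairs of that cube. At most $r^t$ cubes are cut in this way. For each, $2^t$ box probabilities change, each by $2\eta\lambda/(2L)^t$.

Let $\pi$ be a lower bound on the probabilities of these boxes, valid for all signs. Bounding KL divergence by $\chi^2$ divergence and averaging over the $L^t$ cubes gives
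$$\Delta=O\!\left(\frac{r^t\eta^2\lambda^2}{L^{3t}\,\pi}\right).$$

If $r\ge2t$, each such box contains a point of $I$, so we may take $\pi=\frac12(2L)^{-t}$. Then $\Delta=O(r^t\varepsilon^2/n^{2t+1})$.

If $r<2t$, a cut cube requires a bar inside every $J_i$. At least $2t-r\ge1$ of these intervals therefore contain exactly one bar. For each of them, $B_i$ contains the first or last third of $J_i$. For every other $i$, the block $B_i$ meets $J_i$. The box thus contains at least $(2L)^{2t-r}$ points of $J\setminus I$, each of mass at least $\frac12(6L)^{-t}$. We may take $\pi=\Omega(L^{t-r})$, which gives $\Delta=O(\varepsilon^2/n^{4t+2-r})$.

In both cases $N=\Omega(N^*)$. ∎
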